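\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,noend]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf The price of model uncertainty in sequential optimal design for linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the true regression model is only known to belong to a finite list, a sequential design can still approach the optimal design for that model. We study how fast this can happen in Gaussian linear models with known variance. The criterion is the number of lost runs, $n(1-\text{efficiency})$, averaged over a prior with positive continuous densities and at most Gaussian tails. We compute an exponent $\gamma\le 2/3$ from four integers which describe how one model is aliased with another on its optimal design. If $\gamma>0$ and a non-degeneracy condition holds, the smallest loss among all sequential designs has the exact order $n^\gamma$, apart from one configuration in which the order is $(n\log n)^{1/2}$. The loss is at most polylogarithmic if $\gamma=0$ and bounded if $\gamma<0$. A posterior sampling algorithm attains these bounds without knowing $n$. Thompson sampling with no forced exploration attains them for nested lists, and under $D$-optimality it loses $O(n^{2/3})$ runs for every list. For nested lists we also find the limit of the minimal loss divided by $n^{2/3}$. It is an explicit functional of the models and the prior, multiplied by the value of a universal optimal stopping problem. In particular, in polynomial regression of unknown degree between $1$ and $K\ge2$, the best possible average $D$-efficiency is $1-(C+o(1))n^{-1/3}$ with $C>0$.
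\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal design is optimal for one model, and the experimenter often cannot say in advance which of several models is correct. The design for a small model may leave a larger one inestimable, while the design for the larger model wastes runs if the small one is true. Compound criteria settle this conflict by a compromise fixed before the experiment \citep{lauter,dette,atkinson}. When the models have no common optimal design, every such compromise gives up a fixed proportion of the runs under some model.

Sequential designs can do better, because the data gradually reveal the model. This idea goes back at least to \citet{hill}. For nested models, \citet{biswas} and \citet{may} constructed sequential designs which converge to the $D$-optimal design of the true model. \citet{ai} treated general lists by viewing the candidate optimal designs as arms of a bandit, and they obtained a rate. After $T$ stages their design has expected efficiency $1-O(\log T/(\alpha^2T))$, provided that a model selection step favours the true model by a margin $\alpha$ in every stage. By analogy with \citet{lairobbins}, they interpret the logarithm as the necessary price of exploration.

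The margin condition sets aside the difficult part of the problem. Any two linear models have mean functions in common. Near these functions the models are almost indistinguishable, so no margin holds uniformly, and yet their optimal designs stay far apart. A parabola with slight curvature is the standard example. How many runs should be spent on guarding against such a possibility, where should they be placed, and how much efficiency is lost even by the best procedure? A worst-case analysis cannot answer these questions, since the worst-case efficiency of every procedure stays away from one. We therefore average over the parameters. The orders that we obtain are the same for all priors in a broad class.

{\bf Our contribution:} We consider arbitrary finite lists of Gaussian linear models with known variance, and priors as in Condition~\ref{c:prior} below. Theorems~\ref{t:lower} and~\ref{t:upper} show that the minimal number of lost runs is governed by an explicit exponent $\gamma\le2/3$, which is obtained from the ranks of a few model matrices. When $\gamma>0$ and the optimal designs are non-degenerate, a lower bound for all sequential designs matches the loss of a simple algorithm up to a constant factor. The price is then polynomial in $n$. It is of order $n^{2/3}$ for a line against a parabola, $n^{1/2}$ for the six response surface models of \citet{ai}, and $n^{1/4}$ for a first-order against a second-order model in two factors. In three or more factors the last problem has bounded loss. Theorem~\ref{t:ts} shows that for nested lists the exploratory uniform design can be omitted without affecting the upper bound, and that under $D$-optimality it is never needed for asymptotic efficiency. Theorem~\ref{t:const} gives the sharp constant in front of $n^{2/3}$ for nested lists. Its proof shows where to place the lack-of-fit runs and when to stop taking them.

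The closest work is that of \citet{ai} and \citet{biswas}, neither of which proves a lower bound over all sequential designs. Several related phenomena are known elsewhere. \citet{lai} showed that averaging over a prior raises the regret of ordinary bandits from $\log n$ to $(\log n)^2$, and \citet{lattimore} studied bounded regret in structured bandits. The exponent $2/3$ occurs in partial monitoring when information has to be bought \citep{cesa}. Finite games of that kind have only the nontrivial minimax exponents $1/2$ and $2/3$ \citep{bartok}, whereas infinitely many exponents occur here. Our exceptional factor $(\log n)^{1/2}$ is the one found by \citet{rubin} in the Bayes risk of testing a sharp hypothesis. Finally, \citet{sellke} proved that Thompson sampling makes at most twice the optimal expected number of mistakes when the arms are independent. Their theorem does not cover our problem, in which all designs carry information about the same unknown model.

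\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}

Let $\X$ be a compact subset of a Euclidean space. There are $K\ge2$ candidate models
\[
M_j:\quad Y=f_j(x)^\top\beta+\text{error},\qquad \beta\in\R^{p_j},\quad j=1,\dots,K,
\]
with independent $N(0,\sigma^2)$ errors and known $\sigma>0$. The components of $f_j$ are continuous and linearly independent on $\X$. They span a space $V_j$, and $V_1,\dots,V_K$ are distinct. The list is \emph{nested} if $V_1\subset\dots\subset V_K$.

A design $\xi$ is a probability measure on $\X$, with information matrix $I_j(\xi)=\int f_jf_j^\top d\xi$ in model $M_j$. The criterion $\phi_j$ is an information function \citep{pukelsheim}, so it is concave, positively homogeneous and upper semicontinuous. We assume that it vanishes at singular matrices and is positive and differentiable at positive definite ones. The $D$- and $A$-criteria are examples. Fix a $\phi_j$-optimal design $\xi_j^*$ with finite support $S_j$, and put
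\[
\Eff_j(\xi)=\frac{\phi_j(I_j(\xi))}{\phi_j(I_j(\xi_j^*))},\qquad
\Delta_j(x)=-\frac{d}{d\alpha}\Eff_j\big((1-\alpha)\xi_j^*+\alpha\delta_x\big)\Big|_{\alpha=0}.
\]
For $D$-optimality, $\Delta_j(x)=1-f_j(x)^\top I_j(\xi_j^*)^{-1}f_j(x)/p_j$. Optimality and concavity give
\begin{equation}\label{e:sens}
\Delta_j\ge0,\qquad 1-\Eff_j(\xi)\ge\int\Delta_j\,d\xi .
\end{equation}
The set of \emph{conflicting} ordered pairs is $\cC=\{(i,j):\xi_i^*\ne\xi_j^*\}$. We assume that it is not empty, since otherwise one design is optimal for all models.

\subsection{Sequential designs and lost runs}

A sequential design chooses each point $x_t$, $t=1,\dots,n$, from the earlier observations, possibly with independent randomization and with knowledge of $n$. Multi-stage designs with arbitrary stage sizes are special cases. The resulting design is $\bar\xi_n=n^{-1}\sum_{t\le n}\delta_{x_t}$, and
\[
L_n(j,\beta)=n\,\E_{j,\beta}\big[1-\Eff_j(\bar\xi_n)\big]
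\]
is the expected number of runs that an experimenter who knew the model could have saved.

Let $J$ be the index of the true model. We describe the prior by the functions $g_j$ with $\pr(J=j,\ \beta\in d\beta)=g_j(\beta)\,d\beta$, and define
\[
L_n=\sum_{j=1}^K\int L_n(j,\beta)g_j(\beta)\,d\beta,\qquad L_n^*=\inf L_n .
\]
The infimum is over all sequential designs. Thus $1-L_n^*/n$ is the best attainable average efficiency.

\begin{condition}\label{c:prior}
Each $g_j$ is continuous and positive, and $g_j(\beta)\le C\exp(-|\beta|^2/C)$ for some $C>0$.
\end{condition}

Throughout, $n\ge2$, and $c,C$ are positive constants which may depend on the models, the criteria, the fixed designs, $\sigma$ and the prior, but not on $n$. We write $u\asymp v$ if $cv\le u\le Cv$.

\subsection{The aliasing exponent}

For a function space $V$ and $S\subset\X$, let $\dim_SV$ be the dimension of the restriction of $V$ to $S$. For finite $S$ this is the rank of a model matrix. Note that $\dim_{S_i}V_i=p_i$. To an ordered pair $(i,j)$ we attach the integers
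\begin{equation}\label{e:ranks}
\begin{aligned}
a&=\dim_{S_i}(V_i+V_j)-\dim_{S_i}V_j, & r&=\dim_{S_i}(V_i+V_j)-p_i,\\
s&=p_j-\dim_{S_i}V_j, & e&=\dim(V_i+V_j)-\dim_{S_i}(V_i+V_j)-s .
\end{aligned}
\end{equation}
They are nonnegative (Lemma~\ref{l:dec}) and describe what an experimenter who uses $\xi_i^*$ can see. There are $a$ directions in which $M_i$ visibly departs from $M_j$, and $r$ in which $M_j$ visibly departs from $M_i$. There are $s$ directions of $M_j$ which cannot be estimated. In $e$ further directions the two models agree on $S_i$ but differ elsewhere. Clearly
\begin{equation}\label{e:codim}
\dim(V_i+V_j)-p_j=a+e,\qquad \dim(V_i+V_j)-p_i=r+s+e .
\end{equation}
The \emph{aliasing exponents} of the pair and of the list are
\begin{equation}\label{e:gamma}
\gamma_{ij}=\max_{0\le\nu\le1}\min\Big\{\Big(1-\frac e2\Big)\nu-\frac a2,\ \ 1-\frac r2-\frac{e+s}2\,\nu\Big\},\qquad
\gamma=\max_{(i,j)\in\cC}\gamma_{ij}.
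\end{equation}

By \eqref{e:codim}, $V_i\subset V_j$ if and only if $a=e=0$, and in this case
\begin{equation}\label{e:nested}
\gamma_{ij}=\begin{cases}(2-r)/(2+s),& r\le2,\\ 1-r/2,& r>2,\end{cases}
\qquad\quad \gamma_{ji}=1-\frac{p_j-p_i}2 .
\end{equation}
If $a+e\ge1$, the first term in \eqref{e:gamma} is at most $1/2$. Since $V_i\ne V_j$, it follows that
\begin{equation}\label{e:gap}
\gamma_{ij}=2/3\ \text{ if }(a,r,s,e)=(0,0,1,0),\qquad \gamma_{ij}\le1/2\ \text{ otherwise.}
\end{equation}
We call a pair \emph{adjacent} if one of the spaces $V_i,V_j$ is a hyperplane in the other.

\section{Sequential designs by posterior sampling}\label{sec:alg}

Let $\xi_0^*$ be the uniform design on a finite set $S_0$ on which no nonzero element of $V_1+\dots+V_K$ vanishes identically. For $l=0,\dots,K$ fix an infinite sequence of points of $S_l$, called \emph{sequence $l$}, in which each $x\in S_l$ occurs $k\xi_l^*(\{x\})+O(1)$ times among the first $k$ terms. One may always append the point which is furthest behind its quota.

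Like the procedure of \citet{ai}, Algorithm~\ref{alg} mixes an optimal design chosen by the rule of \citet{thompson} with a uniform design. It differs in two respects. The model is drawn from the posterior distribution given all the data, and the same distribution determines the weight of the uniform design. We write $\cF_t$ for the history of the first $t$ runs.

\medskip
\begin{algorithm}[H]
\caption{Posterior sampling with self-regulated exploration}\label{alg}
Put $q_j(1)=\pr(J=j)$ for $j=1,\dots,K$.

\For{$t=1,2,\dots$}{
{\bf (1) Selection.} Let $\epsilon_t=\frac12\sum_{(i,j)\in\cC}q_i(t)q_j(t)$. Draw $\ell_t=0$ with probability $\epsilon_t$, and $\ell_t=j$ with probability $(1-\epsilon_t)q_j(t)$.

{\bf (2) Observation.} Observe the response at the next unused term of sequence $\ell_t$.

{\bf (3) Updating.} Compute $q_j(t+1)=\pr(J=j\mid\cF_t)$ for $j=1,\dots,K$.
}
\end{algorithm}
\medskip

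\emph{Plain Thompson sampling} is the same algorithm with $\epsilon_t$ replaced by $0$.

\begin{remark}
The algorithm produces exact designs and does not use $n$. It has no tuning constants beyond the prior and the fixed sequences. For Gaussian priors the updating step is in closed form.
\end{remark}

\section{Theoretical results}\label{sec:theory}

\subsection{The optimal order}\label{sec:order}

The lower bound for a pair $(i,j)$ requires that the conflict is real and that leaving the support of $\xi_i^*$ has a cost.

\begin{condition}\label{c:reg}
No design is optimal for both $M_i$ and $M_j$. Moreover, for all $h\in V_i+V_j$ and $x\in\X$,
\begin{equation}\label{e:reg}
h(x)^2\le C\Big(\max_{S_i}h^2+\Delta_i(x)\max_{\X}h^2\Big).
\end{equation}
\end{condition}

Inequality \eqref{e:reg} holds if $f_i,f_j$ are Lipschitz and $\Delta_i(x)\ge c\,\dist(x,S_i)^2$, as one sees by comparing $x$ with the nearest point of $S_i$. On a finite design space it holds whenever $\Delta_i>0$ outside $S_i$.

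\begin{theorem}\label{t:lower}
Assume Condition~\ref{c:prior}, and let the pair $(i,j)$ satisfy Condition~\ref{c:reg}. Then $L_n^*\ge c\,n^{\gamma_{ij}}$. If the pair is adjacent, then also $L_n^*\ge c\,(n\log n)^{1/2}$.
\end{theorem}

The two terms in \eqref{e:gamma} have a simple interpretation. Suppose that the experimenter uses $\xi_i^*$ and adds up to $N=n^\nu$ exploratory runs while the data remain ambiguous. Under $M_i$ they stay ambiguous with probability about $n^{-a/2}N^{-e/2}$, and then $N$ runs are lost. Under $M_j$ they stay ambiguous with probability about $n^{-r/2}N^{-(e+s)/2}$, and then a fixed proportion of all $n$ runs is lost. The next result shows that Algorithm~\ref{alg} balances these two losses for all pairs at once. Put
\[
\rho_n=\begin{cases}
(n\log n)^{1/2}&\text{if $\gamma=1/2$ and $\cC$ contains an adjacent pair},\\
n^\gamma&\text{in all other cases with }\gamma>0,\\
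(\log n)^{C}&\text{if }\gamma=0,\\
1&\text{if }\gamma<0,
\end{cases}
\]
where $C$ is a sufficiently large constant.

\begin{theorem}\label{t:upper}
Under Condition~\ref{c:prior}, Algorithm~\ref{alg} satisfies $L_n\le C\rho_n$. Consequently, if $\gamma>0$ and the pairs in $\cC$ also satisfy Condition~\ref{c:reg}, then
\[
L_n^*\asymp\rho_n ,
\]
and the loss of Algorithm~\ref{alg} is within a constant factor of $L_n^*$ for all $n$.
\end{theorem}

\begin{remark}
If the designs $\xi_1^*,\dots,\xi_K^*$ are distinct, the algorithm also identifies the model. In that case $1-\max_jq_j(t)\le2\epsilon_t$. The left side has nonincreasing expectation, and the proof of Theorem~\ref{t:upper} gives $\sum_{t\le n}\E\epsilon_t\le C\rho_n$. Hence the most probable model after $n$ runs is wrong with probability at most $C\rho_n/n$.
\end{remark}

We next ask whether the uniform design is needed.

\begin{theorem}\label{t:ts}
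Under Condition~\ref{c:prior}, plain Thompson sampling has the following properties.
\begin{itemize}
\item[(a)] If $\dim_{S_i\cup S_j}(V_i+V_j)=\dim(V_i+V_j)$ for all $(i,j)\in\cC$, then $L_n\le C\rho_n$. This covers every nested list.
\item[(b)] If every $\phi_j$ is the $D$-criterion, then $L_n\le Cn^{2/3}$ for every list.
\end{itemize}
\end{theorem}

In part (b) the true model may never be identified. The result holds because two models which coincide on the union of their $D$-optimal supports can exchange their optimal designs at no cost. It fails for $A$-optimality (Section~\ref{ex:A}), and the exponent $2/3$ cannot be improved (Section~\ref{ex:poly}).

\subsection{The sharp constant for nested lists}\label{sec:const}

Let $W$ be a Brownian motion with unit variance and drift $z$ under $P_z$. For a stopping time $\tau$ put $\Gamma(\tau)=\int_\R P_z(\tau<\infty)\,dz$, and define the universal constant
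\begin{equation}\label{e:kappa}
\kappa=\inf_\tau\big\{E_0\tau+\Gamma(\tau)\big\}.
\end{equation}
Stopping means accepting that $z=0$. This reverses the roles of the hypotheses in the tests of power one of \citet{robbins}. The reduction of a Bayes sequential problem to the stopping of a Brownian motion follows the tradition of \citet{chernoff61}. Lemma~\ref{l:stop} shows that $3.48<\kappa<7.2$.

For a nested list, let $\cH$ be the set of $i<K$ such that $p_{i+1}=p_i+1$ and $I_{i+1}(\xi_i^*)$ is singular. For $i\in\cH$ choose a nonzero $\omega_i\in V_{i+1}$ which vanishes on $S_i$. Each mean function of $M_{i+1}$ has a unique representation $f_i^\top\beta+\delta\omega_i$. Let $\tilde g_i(\beta,\delta)$ be the density $g_{i+1}$ transformed to these coordinates, and put
\begin{equation}\label{e:ci}
c_i=\sigma^2\inf_{x:\ \omega_i(x)\ne0}\frac{\Delta_i(x)}{\omega_i(x)^2}.
\end{equation}
This is the lowest price, in runs lost under $M_i$, of one unit of Fisher information about $\delta$.

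\begin{theorem}\label{t:const}
For a nested list and under Condition~\ref{c:prior},
\begin{equation}\label{e:const}
\lim_{n\to\infty}\frac{L_n^*}{n^{2/3}}=\kappa\sum_{i\in\cH}c_i^{1/3}\int_{\R^{p_i}}g_i(\beta)^{1/3}\,\tilde g_i(\beta,0)^{2/3}\,d\beta .
\end{equation}
\end{theorem}

The right side does not depend on the scaling of $\omega_i$. The upper bound is constructive. A short pilot experiment proposes a model $M_i$. For $i\in\cH$, the lack-of-fit runs are then made at a single point which nearly attains \eqref{e:ci}, and they are stopped by a rescaled rule which nearly attains \eqref{e:kappa}.

\section{Examples}\label{sec:ex}

We assume Condition~\ref{c:prior}. The first two examples concern $D$-optimality.

\subsection{Polynomial regression of unknown degree}\label{ex:poly}

Let $M_j$ be the polynomial model of degree $j$ on $[-1,1]$, and let $\mathsf P_j$ be the Legendre polynomial. The optimal design has equal weights at the zeros of $(1-x^2)\mathsf P_j'(x)$, and
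\[
\Delta_j(x)=\frac{(1-x^2)\mathsf P_j'(x)^2}{j(j+1)}
\]
\citep{guest}. Hence Condition~\ref{c:reg} holds for all pairs. For degrees $i<j$ we have $r=0$ and $s=j-i$. By \eqref{e:nested}, a list of positive degrees with smallest gap $s$ has $L_n^*\asymp n^{2/(s+2)}$, and plain Thompson sampling attains this order.

For the degrees $1,\dots,K$ we have $\cH=\{1,\dots,K-1\}$. Take for $\omega_j$ the monic multiple of $(1-x^2)\mathsf P_j'(x)$. Then
\[
\frac{\sigma^2\Delta_j(x)}{\omega_j(x)^2}=\frac{c_j}{1-x^2},\qquad c_j=\frac{\sigma^2j}{j+1}\,4^{-j}\binom{2j}{j}^2 .
\]
For odd $j$ the cheapest lack-of-fit runs are therefore centre points. For even $j$ the centre belongs to $S_j$, and the infimum is approached by points close to it.

For instance, let a line and a parabola be equally probable. Suppose that the coefficients of $1$ and $x$ have the same prior in both models, and that the coefficient of $x^2-1$ is independent of them and $N(0,v)$. Then the best average efficiency is
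\[
1-\frac{\kappa+o(1)}2\Big(\frac{\sigma^2}{4\pi vn}\Big)^{1/3}.
\]

\subsection{Models with multivariate predictors}

Compare the first-order model $M_1$ with the full second-order model $M_2$ on $[-1,1]^k$. Let $\xi_1^*$ be the $2^k$ factorial. Then $\Delta_1(x)=\sum_l(1-x_l^2)/(k+1)$, and the pair $(1,2)$ satisfies Condition~\ref{c:reg} with $r=k(k-1)/2$ and $s=k$. By \eqref{e:nested},
\[
L_n^*\asymp n^{2/3}\quad(k=1),\qquad L_n^*\asymp n^{1/4}\quad(k=2),\qquad L_n^*=O(1)\quad(k\ge3).
\]
The loss falls because the factorial detects interactions at no cost. If the rival adds only the $k$ squares, then $r=0$ and $L_n^*\asymp n^{2/(k+2)}$.

The six models in Section~5.3 of \citet{ai} have $4,6,6,6,6$ and $10$ parameters. No pair is adjacent, so $L_n^*\le Cn^{1/2}$ by \eqref{e:gap} and Theorem~\ref{t:upper}. Their fourth model adds $x_1x_2$ and $x_1x_3$ to the first-order model in three factors, and their second adds $x_1x_2$ and $x_3^2$. With $\xi_4^*$ the $2^3$ factorial, the pair $(4,2)$ satisfies Condition~\ref{c:reg} and has $(a,r,s,e)=(1,0,1,0)$. Thus $\gamma_{42}=1/2$ and $L_n^*\asymp n^{1/2}$.

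\subsection{Plain Thompson sampling under $A$-optimality}\label{ex:A}

On $[0,1]$ let $f_1(x)=(1,x)^\top$ and $f_2(x)=(1,(1-x)^2)^\top$. Both $A$-optimal designs are supported on $\{0,1\}$, with weights $2-\sqrt2$ and $\sqrt2-1$ in opposite orders. Let the models be equally probable, and let the vector of means at $0$ and $1$ be standard normal in both. Under plain Thompson sampling the posterior probabilities stay at $1/2$. The design converges to equal weights, whose efficiency is $(1+\sqrt2)^2/6<1$, and the loss is linear in $n$. Here $(a,r,s,e)=(0,0,0,1)$ for both pairs, so Algorithm~\ref{alg} loses only $O(n^{1/2})$ runs.

\section{Concluding remarks}

For Gaussian linear models with non-degenerate optimal designs, the polynomial order of the average price of model uncertainty can be found before the experiment from the ranks in \eqref{e:ranks}. Posterior sampling among the candidate optimal designs attains this order once the amount of exploration is tied to the posterior probabilities.

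Some questions remain open. For $\gamma=0$ we have only a polylogarithmic upper bound. We have no closed form for $\kappa$, and no sharp constant for non-nested lists or for exponents below $2/3$. Nonlinear models, whose optimal designs depend on the parameters, are not covered.

\appendix
\section{Appendix: Technical details}

We often identify a parameter with its mean function $\eta$, and we use the supremum norm $\|\cdot\|$ for functions. For a given pair $(i,j)$ and $1\le N\le k$, put
\[
A(k,N)=k^{-a/2}N^{1-e/2},\qquad B(k,N)=k^{1-r/2}N^{-(e+s)/2}.
\]
Then \eqref{e:gamma} says that
\begin{equation}\label{e:maxmin}
\max_{1\le N\le k}\min\{A(k,N),B(k,N)\}=k^{\gamma_{ij}},
\end{equation}
where $N$ ranges over real numbers.

\subsection{Proof of the results in Section~\ref{sec:order}}

\subsubsection{Proof of Theorem~\ref{t:lower}}

\begin{lemma}\label{l:dec}
Let $U=V_i\cap V_j$. There are decompositions
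\[
V_i=U\oplus E\oplus G,\qquad V_j=U\oplus TE\oplus Z\oplus R
\]
in which $E,G,Z,R$ have dimensions $e,a,s,r$, the functions in $Z$ vanish on $S_i$, and $T$ is an injective linear map with $Tv=v$ on $S_i$ for all $v\in E$.
\end{lemma}

\begin{proof}
Restriction to $S_i$ is injective on $V_i$. Let $F$ consist of the elements of $V_i$ which agree on $S_i$ with an element of $V_j$. Then
\[
\dim F=p_i+\dim_{S_i}V_j-\dim_{S_i}(V_i+V_j)=p_i-a .
\]
Also $U\subset F$, and $\dim U=p_i-a-e$ by \eqref{e:codim}. Write $F=U\oplus E$ and $V_i=F\oplus G$. Choose a linear map $T:F\to V_j$ which preserves values on $S_i$ and is the identity on $U$. It is injective. Its range meets $Z=\{\eta\in V_j:\eta|_{S_i}=0\}$ only in $0$, and $\dim Z=s$. A complement $R$ of $TF\oplus Z$ in $V_j$ has dimension $p_j-(p_i-a)-s=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By Condition~\ref{c:reg}, compactness and upper semicontinuity, there is $c_0\in(0,1)$ such that
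\begin{equation}\label{e:c0}
\{1-\Eff_i(\xi)\}+\{1-\Eff_j(\xi)\}\ge c_0\quad\text{for all }\xi .
\end{equation}
Fix a sequential design, a number $N\in[1,n]$ and a small constant $\varepsilon>0$. Draw $u,v,w,z,y$ independently and uniformly from the centred balls in $U,E,G,Z,R$ with respective radii
\[
\varepsilon,\quad \varepsilon N^{-1/2},\quad \varepsilon n^{-1/2},\quad \varepsilon N^{-1/2},\quad \varepsilon n^{-1/2}.
\]
Put $\eta=u+v+w\in V_i$ and $\eta'=u+Tv+z+y\in V_j$. The difference $h=\eta-\eta'$ satisfies $|h|\le2\varepsilon n^{-1/2}$ on $S_i$ and $\|h\|\le C\varepsilon N^{-1/2}$.

For fixed $\eta,\eta'$, the chain rule for the Kullback--Leibler divergence, \eqref{e:reg} and \eqref{e:sens} give
\[
\mathrm{KL}(\pr_\eta,\pr_{\eta'})=\frac1{2\sigma^2}\E_\eta\sum_{t=1}^nh(x_t)^2\le C\varepsilon^2\Big(1+\frac{L_n(i,\eta)}N\Big),
\]
with $C$ independent of $\varepsilon$ and $N$. Choose $\varepsilon$ so that $2C\varepsilon^2\le1/2$. If $L_n(i,\eta)\le N$, the two laws have total variation distance at most $1/2$ by Pinsker's inequality. Integrating \eqref{e:c0} against their minimum then gives $L_n(i,\eta)+L_n(j,\eta')\ge c_0n/2$. Hence in every case
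\begin{equation}\label{e:two}
\frac{L_n(i,\eta)}N+\frac{L_n(j,\eta')}n\ge\frac{c_0}2 .
\end{equation}
The prior densities are bounded below on bounded sets. The density of $\eta$ is therefore at most $Cn^{a/2}N^{e/2}g_i$, and that of $\eta'$ is at most $Cn^{r/2}N^{(e+s)/2}g_j$. Averaging \eqref{e:two} yields
\[
\frac{c_0}2\le CL_n\Big(\frac1{A(n,N)}+\frac1{B(n,N)}\Big).
\]
The first assertion follows from \eqref{e:maxmin}.

The second assertion uses only \eqref{e:c0}, so by symmetry let $V_j=V_i\oplus\R\omega$. In view of the first assertion we may take $n$ large. Let $\eta\in V_i$ with $\|\eta\|\le1$, and let $\eta'=\eta+\delta\omega$ with $|\delta|\le\varepsilon(\log n/n)^{1/2}$. Then $\mathrm{KL}(\pr_{\eta'},\pr_\eta)\le C\varepsilon^2\log n$.

Consider the event $D=\{1-\Eff_j(\bar\xi_n)\le c_0/2\}$. If $L_n(i,\eta)\le n^{3/4}$, then $\pr_\eta(D)\le Cn^{-1/4}$ by \eqref{e:c0}. Data processing gives
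\[
\mathrm{KL}(\pr_{\eta'},\pr_\eta)\ge\pr_{\eta'}(D)\log\frac1{\pr_\eta(D)}-\log2 .
\]
For small $\varepsilon$ and large $n$ this forces $\pr_{\eta'}(D)\le1/2$, and so $L_n(j,\eta')\ge c_0n/4$. Thus $L_n(i,\eta)/n^{3/4}+L_n(j,\eta')/n\ge c_0/4$ in every case. Averaging uniformly over $\eta$ and $\delta$ gives $c_0/4\le CL_n\{n^{-3/4}+(n\log n)^{-1/2}\}$.
\end{proof}

\subsubsection{Proof of Theorems~\ref{t:upper} and~\ref{t:ts}}

We treat both algorithms together. Fix $i\ne j$ and an index $h\in\{0,j\}$ such that, for all $t$,
\begin{equation}\label{e:rates}
\pr(\ell_t=i\mid\cF_{t-1})\ge\frac{q_i(t)}2,\qquad
\pr(\ell_t=h\mid\cF_{t-1})\ge\frac{\min\{q_i(t),q_j(t)\}}K .
\end{equation}
For plain Thompson sampling this holds with $h=j$. For Algorithm~\ref{alg} and $(i,j)\in\cC$ it holds with $h=0$. Indeed $\epsilon_t\le1/2$, and a most probable model has probability at least $1/K$ and conflicts with at least one of $M_i,M_j$. We shall bound
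\[
D_{ij}=\E\sum_{t=1}^nq_i(t)q_j(t)\,\I\{q_j(t)\le q_i(t)\}.
\]
In Lemmas~\ref{l:cell}--\ref{l:sum}, the numbers $a,r,s,e,\gamma_{ij}$ are computed after restricting all functions to $S_i\cup S_h$. This restriction preserves the dimensions of $V_i$ and $V_j$. For $h=0$ it changes none of the numbers.

Generate in advance a response for every term of every sequence, independently given $(J,\beta)$. The algorithm reveals these responses in order and uses separate independent variables to draw $\ell_t$. This construction does not change the law of the history.

For integers $1\le N\le k$, consider the first $k-1$ responses of sequence $i$ together with the first $N-1$ responses of sequence $h$. This is a sample from a fixed design. Let $m_l$ be its density given $J=l$, multiplied by $\pr(J=l)$. Put
\[
Q(k,N)=\int\min\{Nm_i,km_j\}=\min_\psi\big\{N\,\pr(J=i,\psi=1)+k\,\pr(J=j,\psi=0)\big\},
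\]
where $\psi$ ranges over the $\{0,1\}$-valued functions of this sample. The next lemma reduces the adaptive problem to these fixed designs. As in \citet{russo}, we use a posterior probability both as the probability of a state and as the probability of an action.

\begin{lemma}\label{l:cell}
We have $D_{ij}\le K\sum Q(k,N)$, where the sum is over powers of two with $1\le N\le k\le n$.
\end{lemma}

\begin{proof}
Let $N_l(t)$ be one plus the number of uses of sequence $l$ before run $t$. For given $k,N$ let $\chi_t$ be the indicator of the event
\[
q_j(t)\le q_i(t),\qquad k\le N_i(t)<2k,\qquad N\le\min\{N_h(t),k\}<2N .
\]
As $k,N$ vary, these events partition $\{q_j(t)\le q_i(t)\}$.

Let $\mathcal G$ be generated by $(J,\beta)$ and all the responses generated in advance. Conditioning also on $\mathcal G$ does not change the probabilities in \eqref{e:rates}. Since $\sum_t\chi_t\I\{\ell_t=i\}\le k$, we obtain the first of the bounds
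\begin{equation}\label{e:occ}
\E\Big[\sum_t\chi_tq_i(t)\Bigm|\mathcal G\Big]\le2k,\qquad
\E\Big[\sum_t\chi_tq_j(t)\Bigm|\mathcal G\Big]\le KN .
\end{equation}
For $N<k$ the second follows in the same way from $\sum_t\chi_t\I\{\ell_t=h\}\le N$. For $N=k$ it follows from the first, because $\chi_tq_j(t)\le\chi_tq_i(t)$ and $K\ge2$.

Let $\psi$ attain $Q(k,N)$. When $\chi_t=1$, the sample on which $\psi$ depends has already been revealed. Thus $\chi_t$ and $\chi_t\psi$ are $\cF_{t-1}$-measurable. Write $1=(1-\psi)+\psi$ and use $q_l(t)=\pr(J=l\mid\cF_{t-1})$, with $l=j$ in the first part and $l=i$ in the second. This gives
\begin{equation}\label{e:split}
\E\sum_t\chi_tq_i(t)q_j(t)=\E\Big[\I\{J=j,\psi=0\}\sum_t\chi_tq_i(t)\Big]+\E\Big[\I\{J=i,\psi=1\}\sum_t\chi_tq_j(t)\Big].
\end{equation}
Both $J$ and $\psi$ are $\mathcal G$-measurable, so \eqref{e:occ} bounds the right side by $KQ(k,N)$.
\end{proof}

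\begin{lemma}\label{l:chernoff}
For $0<\lambda<1$ and $1\le N\le k$,
\[
Q(k,N)\le C\{\lambda(1-\lambda)\}^{-(p_i+p_j)/2}A(k,N)^\lambda B(k,N)^{1-\lambda},
\]
with $C$ independent of $\lambda,k,N$.
\end{lemma}

\begin{proof}
By Condition~\ref{c:prior}, each $g_l$ is at most a constant times the $N(0,vI)$ density for some $v>0$. Hence $m_l$ is at most a constant times the $N(0,\sigma^2\Sigma_l)$ density. Here $\Sigma_l=I+X_lX_l^\top$, and $X_l$ is $\sqrt v/\sigma$ times the model matrix of the sample. Following \citet{chernoff52}, we use $\min(x,y)\le x^\lambda y^{1-\lambda}$. Gaussian integration gives
\begin{equation}\label{e:gauss}
Q(k,N)\le CN^\lambda k^{1-\lambda}\,\frac{(\det\Sigma_i)^{(1-\lambda)/2}(\det\Sigma_j)^{\lambda/2}}{\det\{(1-\lambda)\Sigma_i+\lambda\Sigma_j\}^{1/2}} .
\end{equation}
Put $X=(X_i,X_j)$. By Sylvester's identity, $\det\Sigma_l=\det(I+X_l^\top X_l)$ and
\[
\det\{(1-\lambda)\Sigma_i+\lambda\Sigma_j\}\ge\det\{I+\lambda(1-\lambda)XX^\top\}\ge\{\lambda(1-\lambda)\}^{p_i+p_j}\det(I+X^\top X).
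\]

Let $F$ be a fixed vector of functions spanning a space $V$. Let $\Pi_1\le\Pi_2$ be the orthogonal projections onto the spans of $F(S_i)$ and $F(S_i\cup S_h)$. The rounding errors of the sequences are bounded and $N\le k$. Therefore the matrix $I+\sum F(x)F(x)^\top$, with the sum over the sample, lies between two positive constant multiples of $I+k\Pi_1+N\Pi_2$ in the Loewner order. Its determinant is of exact order $k^{d_1}N^{d_2-d_1}$, where $d_1=\dim_{S_i}V$ and $d_2=\dim_{S_i\cup S_h}V$. Applying this to $V_i$, $V_j$ and $V_i+V_j$ gives
\[
\frac{\det\Sigma_i}{\det(I+X^\top X)}\asymp k^{-r}N^{-(e+s)},\qquad
\frac{\det\Sigma_j}{\det(I+X^\top X)}\asymp k^{-a}N^{-e}.
\]
Substitution in \eqref{e:gauss} completes the proof.
\end{proof}

\begin{lemma}\label{l:sum}
If $e=s=0$ and $a+r=1$, then $D_{ij}\le C(n\log n)^{1/2}$. In all other cases $D_{ij}$ is at most $Cn^{\gamma_{ij}}$, $C(\log n)^C$ or $C$, according as $\gamma_{ij}$ is positive, zero or negative.
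\end{lemma}

\begin{proof}
\emph{The case $e=s=0$, $a+r=1$.} One of the two restricted spaces is a hyperplane in the other, and the larger one is estimable on $S_i$. For large $k$, fit the larger model by least squares to the first $k-1$ responses of sequence $i$. Let $\psi$ decide for the smaller model if the estimate is within $C_1(\log k/k)^{1/2}$ of it, where $\psi=1$ stands for $M_j$.

For large $C_1$ the estimation error exceeds this threshold with probability at most $1/k$. Under the larger model, the prior probability of lying within twice the threshold of the hyperplane is at most $C(\log k/k)^{1/2}$. Both error probabilities are therefore at most $C(\log k/k)^{1/2}$. Apply \eqref{e:split} with $\chi_t=\I\{q_j(t)\le q_i(t),\ k\le N_i(t)<2k\}$. Both conditional expectations in \eqref{e:occ} are now at most $2k$. So the contribution of $k$ is at most $C(k\log k)^{1/2}$, and it is at most $2k$ for small $k$. Summing over powers of two proves the claim.

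\emph{The case $\gamma_{ij}\le0$.} The ratio $A/B$ lies between $k^{-C}$ and $k^C$. In Lemma~\ref{l:chernoff}, give the exponent $1/(2+\log k)$ to the larger of $A$ and $B$. By \eqref{e:maxmin},
\[
Q(k,N)\le C(2+\log k)^C\min(A,B)\le C(2+\log k)^Ck^{\gamma_{ij}} .
\]
There are $1+\log_2k$ values of $N$ for each $k$, so Lemma~\ref{l:cell} gives the claim.

\emph{The remaining cases with $\gamma_{ij}>0$.} Positivity in \eqref{e:gamma} requires $a+e\le1$ and $r\le1$. The two linear functions in \eqref{e:gamma} meet at $\nu_0=(2+a-r)/(2+s)>0$. We have $\nu_0\le1$, because $a>r+s$ would imply $(a,r,s,e)=(1,0,0,0)$, which was treated first. The first function is increasing and the second is nonincreasing, so their common value at $\nu_0$ is $\gamma_{ij}$. With $x=N/k^{\nu_0}$ we thus have
\[
A=k^{\gamma_{ij}}x^{1-e/2},\qquad B=k^{\gamma_{ij}}x^{-(e+s)/2}.
\]
For $x\le1$, a fixed $\lambda$ close to $1$ gives $Q(k,N)\le Ck^{\gamma_{ij}}x^c$. Values $x>1$ occur only if $\nu_0<1$, that is, if $a<r+s$. Then $e+s>0$, since otherwise $(a,r,s,e)=(0,1,0,0)$, which was also treated first. A fixed $\lambda$ close to $0$ now gives $Q(k,N)\le Ck^{\gamma_{ij}}x^{-c}$. The sums over $N$ and then over $k$ in Lemma~\ref{l:cell} are geometric, and the result follows.
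\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Extend $\Eff_j$ to finite measures by homogeneity. The extension is nonnegative and superadditive, hence monotone. The counting measure of the first $k$ terms of sequence $l$ dominates $(k-C)_+\xi_l^*$. Call run $t$ a mistake if $\ell_t=0$ or if $\xi_{\ell_t}^*$ is not optimal for $M_J$. It follows that
\begin{equation}\label{e:mistakes}
n\{1-\Eff_J(\bar\xi_n)\}\le C+\#\{\text{mistakes among the first $n$ runs}\}.
\end{equation}
Given $\cF_{t-1}$, the indices $\ell_t$ and $J$ are independent. A mistake therefore has conditional probability at most $\epsilon_t+\sum_{(i,j)\in\cC}q_i(t)q_j(t)=3\epsilon_t$, and
\[
L_n\le C+3\sum_{t=1}^n\E\epsilon_t\le C+3\sum_{(i,j)\in\cC}D_{ij}.
\]
Apply Lemma~\ref{l:sum} with $h=0$. A pair with $e=s=0$ and $a+r=1$ is adjacent and has $\gamma_{ij}=1/2$. Hence every term is at most $C\rho_n$. The matching lower bound is Theorem~\ref{t:lower}.
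\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ts}]
By \eqref{e:mistakes}, $L_n\le C+\sum(D_{ij}+D_{ji})$, where the sum is over the pairs for which $\xi_i^*$ is not optimal for $M_j$. We apply Lemma~\ref{l:sum} with $h=j$ to $D_{ij}$, and symmetrically to $D_{ji}$.

Under the assumption of (a), restriction to $S_i\cup S_j$ does not change \eqref{e:ranks}, so the previous bound applies. For a nested list the assumption holds because the larger model of each pair is estimable on its own optimal design.

For (b), suppose that $V_i$ and $V_j$ have the same restriction to $S_i\cup S_j$. Then $p_i=p_j$, and $f_j=Hf_i$ on this set for a nonsingular matrix $H$. Hence
\[
\det I_j(\xi_i^*)=(\det H)^2\det I_i(\xi_i^*)\ge(\det H)^2\det I_i(\xi_j^*)=\det I_j(\xi_j^*),
\]
so $\xi_i^*$ is optimal for $M_j$. For every pair in the sum, the two restricted spaces are thus distinct. By \eqref{e:gap} their exponents are at most $2/3$, and Lemma~\ref{l:sum} proves (b).
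\end{proof}

\subsection{Proof of the results in Section~\ref{sec:const}}

Stopping times may use randomization independent of $W$. This does not change \eqref{e:kappa}, as one sees by conditioning on the randomization. Brownian scaling of time by a factor $u$ multiplies $E_0\tau$ by $u$ and $\Gamma(\tau)$ by $u^{-1/2}$. Therefore
\begin{equation}\label{e:scale}
\inf_\tau\{vE_0\tau+w\Gamma(\tau)\}=\kappa\,v^{1/3}w^{2/3}\qquad(v,w>0).
\end{equation}
Let $\vartheta_M$ be the first $t\in\{M,2M,4M,\dots\}$ with $|W_t|\le t^{3/4}$. For such $t$ we have $P_0(\vartheta_M>t)\le2e^{-\sqrt t/2}$ and $\int P_z(|W_t|\le t^{3/4})\,dz=2t^{-1/4}$. Hence
\begin{equation}\label{e:theta}
E_0\vartheta_M<\infty,\qquad\Gamma(\vartheta_M)\le13M^{-1/4}.
\end{equation}

\begin{lemma}\label{l:stop}
\begin{itemize}
\item[(a)] We have $3(\pi/2)^{1/3}\le\kappa<7.2$.
\item[(b)] For every $\varepsilon>0$ there are a multiple $M$ of $\varepsilon$ and a stopping time $\tau\le\vartheta_M$ with values in $\{\varepsilon,2\varepsilon,\dots\}\cup\{\infty\}$ such that $E_0\tau+\Gamma(\tau)\le\kappa+3\varepsilon$.
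\item[(c)] If each $\tau_n$ is a bounded stopping time, $R_n\to\infty$ and $v,w>0$, then
\[
\liminf_{n\to\infty}\Big\{vE_0\tau_n+w\int_{|z|\le R_n}P_z(\tau_n\le R_n)\,dz\Big\}\ge\kappa\,v^{1/3}w^{2/3}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $E_0\tau<\infty$, Wald's identity and Jensen's inequality give
\[
P_z(\tau<\infty)=E_0\exp(zW_\tau-z^2\tau/2)\ge\exp(-z^2E_0\tau/2).
\]
Thus $\kappa\ge\min_t\{t+(2\pi/t)^{1/2}\}=3(\pi/2)^{1/3}$.

For the upper bound, let $y=2.5$ and $\alpha=\pr(|N(0,1)|>y)<0.01242$. Use consecutive time intervals of lengths $t_k=y^{2/3}\alpha^{-2k/3}$, $k\ge0$. Stop after the first interval whose increment has absolute value at most $y\sqrt{t_k}$. Then
\[
E_0\tau+\Gamma(\tau)\le\sum_{k\ge0}\big(\alpha^kt_k+2yt_k^{-1/2}\big)=\frac{3y^{2/3}}{1-\alpha^{1/3}}<7.2 .
\]

(b) Take a stopping time whose value is at most $\kappa+\varepsilon$, and round it up to the grid. This leaves $\Gamma$ unchanged and adds at most $\varepsilon$ to the mean. Then take the minimum with $\vartheta_M$. By \eqref{e:theta} this adds at most $\varepsilon$ to $\Gamma$ if $M$ is large.

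(c) Pass to a subsequence attaining the lower limit. We may assume that $E_0\tau_n$ is bounded along it. Fix $\varepsilon>0$ and choose $M$ with $\Gamma(\vartheta_M)\le\varepsilon$. Put $\tilde\tau_n=\tau_n+\varepsilon$ and $G_n=\{\tilde\tau_n\le H,\ |W_{\tilde\tau_n}|\le H\}$. Since $E_0W_{\tilde\tau_n}^2=E_0\tilde\tau_n$, we can fix $H$ so that $P_0(G_n^c)E_0\vartheta_M\le\varepsilon$ for all $n$.

Define $\tau_n'$ as follows. On $G_n$ stop at $\tilde\tau_n$. Otherwise apply the rule $\vartheta_M$ to the increments of $W$ after $\tilde\tau_n$. By the strong Markov property,
\[
E_0\tau_n'\le E_0\tau_n+2\varepsilon,\qquad\Gamma(\tau_n')\le\int P_z(G_n)\,dz+\varepsilon .
\]
A change of measure gives $P_z(G_n)\le\exp(|z|H-z^2\varepsilon/2)$, so the integral over $|z|>R_n$ tends to zero. Also $G_n\subset\{\tau_n\le R_n\}$ for large $n$. Apply \eqref{e:scale} to $\tau_n'$ and let $\varepsilon\to0$.
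\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:const}]
Consider any sequential design for each $n$. Fix $i\in\cH$ and $\beta\in\R^{p_i}$. Let the mean function be $f_i^\top\beta+\delta\omega_i$ with $\delta=zn^{-1/3}$. Given the past and $x_t$,
\[
\frac{\omega_i(x_t)\{Y_t-f_i(x_t)^\top\beta\}}{\sigma^2n^{1/3}}\sim N(zv_t,v_t),\qquad v_t=\frac{\omega_i(x_t)^2}{\sigma^2n^{2/3}} .
\]
We can therefore construct the experiment, simultaneously for all $z$, by taking these variables to be successive increments of $W$ over intervals of lengths $v_t$. When $v_t=0$, the law of $Y_t$ does not depend on $z$, and we generate it by independent randomization. Then $\tau_n=\sum_{t\le n}v_t$ is a bounded stopping time. By \eqref{e:sens} and \eqref{e:ci},
\[
L_n(i,\beta)\ge c_in^{2/3}E_0\tau_n .
\]

On $\{\tau_n\le n^{1/6}\}$ we have $\int\omega_i^2\,d\bar\xi_n\le\sigma^2n^{-1/6}$. Every limit point of the information matrices in $M_{i+1}$ of such designs is singular. By compactness and upper semicontinuity, their efficiencies in $M_{i+1}$ tend to zero uniformly. Thus, uniformly in $\delta$,
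\[
L_n(i+1,(\beta,\delta))\ge(1-o(1))\,n\,P_z(\tau_n\le n^{1/6}).
\]
Define
\[
\Lambda_{i,n}(\beta)=g_i(\beta)L_n(i,\beta)+\int_{|\delta|\le n^{-1/6}}\tilde g_i(\beta,\delta)L_n(i+1,(\beta,\delta))\,d\delta .
\]
Continuity of $\tilde g_i$ and Lemma~\ref{l:stop}(c) with $R_n=n^{1/6}$ give
\[
\liminf_{n\to\infty}n^{-2/3}\Lambda_{i,n}(\beta)\ge\kappa\{c_ig_i(\beta)\}^{1/3}\tilde g_i(\beta,0)^{2/3},
\]
which is trivial if $c_i=0$.

It remains to avoid counting any parameter twice. If $i-1\in\cH$, let $Z_{i,n}\subset\R^{p_i}$ be the slab of parameters of $M_i$ whose coefficient of $\omega_{i-1}$ is at most $n^{-1/6}$ in absolute value. Otherwise let $Z_{i,n}$ be empty. Then
\[
L_n\ge\sum_{i\in\cH}\int_{\beta\notin Z_{i,n}}\Lambda_{i,n}(\beta)\,d\beta .
\]
The slabs decrease to null sets, so Fatou's lemma proves the lower bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:const}]
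Fix $\varepsilon>0$, and take $\tau$ and $M$ from Lemma~\ref{l:stop}(b). Let $t_n$ be the smallest of $M,2M,4M,\dots$ which exceeds $(\log n)^4$. For each $i\in\cH$ choose a point $x_i^\circ$ such that $\omega_i^\circ=\omega_i(x_i^\circ)\ne0$ and $\sigma^2\Delta_i(x_i^\circ)\le(c_i+\varepsilon)(\omega_i^\circ)^2$. Also choose a continuous function $u_i$ on $\R^{p_i}$ which is bounded above and bounded away from zero. For large $n$ the design has four steps.

\begin{enumerate}
\item Take $\lceil n^{1/2}\rceil$ runs from sequence $0$ and compute the least squares estimate $\hat\eta\in V_K$. Let $i$ be the smallest index with $\dist(\hat\eta,V_i)\le d_n:=n^{-1/4}\log n$. If $i=K$ or $p_{i+1}\ge p_i+2$, choose $M_i$ and go to Step~4.
\item Take $\lceil n^{3/4}\rceil$ runs from sequence $i$. If $i\notin\cH$, these runs make $M_{i+1}$ estimable. In that case choose $M_i$ if their least squares estimate in $V_{i+1}$ is within $n^{-3/8}\log n$ of $V_i$, choose $M_{i+1}$ otherwise, and go to Step~4.
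\item Now $i\in\cH$. Let $\hat\beta$ be the least squares estimate in $M_i$ from Step~2 alone. Put $b=\lceil\varepsilon u_i(\hat\beta)n^{2/3}\rceil$ and $\mu=b/\varepsilon$. Observe responses $Y_1',Y_2',\dots$ at $x_i^\circ$ in blocks of size $b$, and set
\[
W_{k\varepsilon}=\frac1{\sigma\sqrt\mu}\sum_{l=1}^{kb}\big\{Y_l'-f_i(x_i^\circ)^\top\hat\beta\big\}.
\]
Interpolate between the grid times by independently simulated Brownian bridges. Stop at time $\min(\tau,t_n)$. Choose $M_i$ if $\tau\le t_n$, and $M_{i+1}$ otherwise.
\item Take all remaining runs from the sequence of the chosen model.
\end{enumerate}

\emph{Negligible contributions.} An event of probability $o(n^{-1/3})$ contributes $o(n^{2/3})$ to $L_n$. Outside an event of probability $o(1/n)$, we have $\|\hat\eta-\eta\|\le d_n$ in Step~1. Then $i\le J$ and $\dist(\eta,V_i)\le2d_n$. For fixed $i<j$, Condition~\ref{c:prior} gives
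\[
\pr\{J=j,\ \dist(\eta,V_i)\le2d_n\}\le Cd_n^{\,p_j-p_i}.
\]
The event $p_J\ge p_i+2$ is therefore negligible.

We are left with $J=i$, or with $J=i+1$ and $p_J=p_i+1$. The second event has probability $O(d_n)$. Steps~1--3 use $O(n^{3/4})$ runs, so on this event they contribute $O(n^{1/2}\log n)$ if the final choice is correct. As in the first part of the proof of Lemma~\ref{l:sum}, a wrong choice in Step~2 has probability $O(n^{-3/8}\log n)$, which is negligible. If $J=i$ and $M_i$ is chosen before Step~3, the loss is $O(n^{1/2})$.

For each $i\in\cH$, two contributions remain: the loss when $J=i$, and the loss from choosing $M_i$ when $J=i+1$. To bound them we may suppose that Steps~2 and~3 are always carried out with this $i$, since their errors are independent of Step~1. Write the mean function as $f_i^\top\beta+\delta\omega_i$. Because $\omega_i$ vanishes on $S_i$, the error $\hat\beta-\beta$ is centred normal with covariance $O(n^{-3/4})$, and its law does not depend on $(\beta,\delta)$. Given the parameters and $\hat\beta$, the process $W$ is a Brownian motion with drift
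\begin{equation}\label{e:drift}
z=\sqrt\mu\,(\delta\omega_i^\circ+\zeta)/\sigma,\qquad\zeta=f_i(x_i^\circ)^\top(\beta-\hat\beta).
\end{equation}

\emph{The case $J=i$.} Here $\delta=0$, and $|z|\le n^{-1/24}\log n$ outside an event of probability $o(1/n)$. For such $z$, the inequality $\tau\le\vartheta_M$ gives
\[
P_z(\tau>t_n)\le P_z(|W_{t_n}|>t_n^{3/4})=o(1/n).
\]
The total variation distance between $P_z$ and $P_0$ up to time $t_n$ is at most $|z|t_n^{1/2}$. Hence
\[
E_z\min(\tau,t_n)\le E_0\tau+|z|t_n^{3/2}=E_0\tau+o(1).
\]
Step~3 uses $m=\mu\min(\tau,t_n)$ runs, and $m/n\to0$ uniformly. If $M_i$ is chosen, the counting measure of the design dominates $(n-m-Cn^{1/2})\xi_i^*+m\delta_{x_i^\circ}$. By the definition of $\Delta_i$, the loss is then at most $Cn^{1/2}+m\{\Delta_i(x_i^\circ)+o(1)\}$. Dominated convergence bounds the contribution of this case by
\[
n^{2/3}E_0\tau\int v_i(\beta)u_i(\beta)\,d\beta+o(n^{2/3}),\qquad v_i(\beta)=\frac{(c_i+\varepsilon)(\omega_i^\circ)^2}{\sigma^2}\,g_i(\beta).
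\]

\emph{The case $J=i+1$.} The design chooses $M_i$ only if $\tau<\infty$. Condition on $\hat\beta-\beta$ and change variables from $\delta$ to $z$ by \eqref{e:drift}. The contribution of this wrong choice is at most
\[
n\iint\E\Big[\frac{\sigma}{|\omega_i^\circ|\sqrt\mu}\ \tilde g_i\Big(\beta,\frac{\sigma z/\sqrt\mu-\zeta}{\omega_i^\circ}\Big)\Big]P_z(\tau<\infty)\,dz\,d\beta ,
\]
where the expectation is over $\hat\beta-\beta$. For each $\beta$ we have $\mu/n^{2/3}\to u_i(\beta)$ and $\zeta\to0$ in probability. Moreover $\mu\ge cn^{2/3}$, $\tilde g_i(\beta,\cdot)\le Ce^{-|\beta|^2/C}$ and $\Gamma(\tau)<\infty$. By dominated convergence the last display equals
\[
n^{2/3}\,\Gamma(\tau)\int w_i(\beta)u_i(\beta)^{-1/2}\,d\beta+o(n^{2/3}),\qquad w_i(\beta)=\frac{\sigma}{|\omega_i^\circ|}\,\tilde g_i(\beta,0).
\]

\emph{Choice of the scale.} We have shown that
\[
\limsup_{n\to\infty}\frac{L_n^*}{n^{2/3}}\le\sum_{i\in\cH}\int\big\{v_iu_i\,E_0\tau+w_iu_i^{-1/2}\,\Gamma(\tau)\big\}\,d\beta .
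\]
Let $u_i$ be the function $u_i^*=(w_i/v_i)^{2/3}$ truncated to the interval $[1/H,H]$. The integrand is convex in $u_i$, so it is bounded by the sum of its values at $1$ and at $u_i^*$. Both are integrable by Condition~\ref{c:prior}. As $H\to\infty$, the right side therefore tends to
\[
\{E_0\tau+\Gamma(\tau)\}\sum_{i\in\cH}\int v_i^{1/3}w_i^{2/3}\,d\beta
\le(\kappa+3\varepsilon)\sum_{i\in\cH}(c_i+\varepsilon)^{1/3}\int g_i(\beta)^{1/3}\tilde g_i(\beta,0)^{2/3}\,d\beta .
\]
Letting $\varepsilon\to0$ completes the proof of \eqref{e:const}.
\end{proof}

\end{document}
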